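# The best constant in the upper sign property for relaxed quasimonotone equilibrium problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorem of Castellani and Giuli for relaxed $\mu$-quasimonotone equilibrium problems assumes the $\nu$-upper sign property with $\nu=\mu$. We determine how far $\nu$ can be lowered when $\mu>0$. In general it cannot be lowered at all. On every convex subset of a Hilbert space which is not contained in a line, we construct a variational inequality without solutions whose operator $T$ is single-valued, is discontinuous at one point only, and has the $\nu$-upper sign property for all $\nu<\mu$, while $T+\mu I$ is monotone. In contrast, for semialgebraic operators with compact convex values on compact convex subsets of $\mathbb R^n$, every $\nu>0$ suffices. More generally, for such operators definable in an o-minimal structure, on a definable compact convex set of dimension at least two, the exact condition is $\nu>0$ if the structure is polynomially bounded and $\nu\ge\mu$ otherwise. For bifunctions which are convex in the second variable, $\nu\geq\mu$ is needed even with semialgebraic data on a disc.

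**Keywords** Equilibrium problems · Variational inequalities · Relaxed $\mu$-quasimonotonicity · Upper sign property · O-minimal structures

**Mathematics Subject Classification** 49J40 · 47H05 · 90C33 · 03C64

## 1 Introduction

Minimization problems, noncooperative games and variational inequalities can all be written in the form

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in K, \qquad \mathrm{EP}(f,K)$$

where $K$ is a convex set and $f:K\times K\to\mathbb R$ vanishes on the diagonal [5]. Much of the existence theory for this problem rests on an exchange: a monotonicity assumption on $f$ allows one to give up most of its continuity in the first variable.

For quasimonotone problems very little continuity is needed. Aussel and Hadjisavvas [2] solved quasimonotone variational inequalities under the upper sign continuity of [11], and Bianchi and Pini [4] developed a version of this approach for bifunctions. Bai and Hadjisavvas [3] then allowed an error $\mu\|x-y\|^2$ in the definition of quasimonotonicity. Their class contains every Lipschitz operator for a suitable $\mu$, but their existence result returns to the stronger assumption of upper hemicontinuity.

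Castellani and Giuli [7] connected these results through a scale of conditions, the $\nu$-upper sign properties with $\nu\ge0$. The conditions become stronger as $\nu$ grows. For operators, the case $\nu=0$ is upper sign continuity, and upper hemicontinuity implies all of them. The existence theorem of [7] assumes $\nu=\mu$: a relaxed $\mu$-Minty solution is found first, and the $\mu$-upper sign property turns it into a solution. The later developments known to us, such as [1,8], concern the case $\mu=0$.

The equality $\nu=\mu$ is what this method of proof requires. It does not follow that existence requires it, since a problem may be solvable although some of its relaxed Minty solutions are not solutions. We ask which values of $\nu$ guarantee existence for a given $\mu>0$. For compact convex sets in $\mathbb R^n$, $n\ge2$, the answer is as follows, where operators have nonempty compact convex values.

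| Relaxed $\mu$-quasimonotone data | Existence is guaranteed exactly when |
|---|---|
| arbitrary operators | $\nu\ge\mu$ |
| operators definable in the real exponential field | $\nu\ge\mu$ |
| semialgebraic operators | $\nu>0$ |
| semialgebraic bifunctions, convex and continuous in $y$ | $\nu\ge\mu$ |

The sufficiency of $\nu\ge\mu$ is due to [7]. We prove the four lower bounds and the sufficiency in the third line. The latter needs a different argument, because relaxed Minty solutions may then fail to be solutions. We show that these spurious points are isolated and can be removed from the KKM covering.

Section 2 collects the definitions and the results that we quote. The problems without solutions are constructed in Sect. 3. Section 4 contains the existence theorem, which also covers coercive problems on unbounded sets, and the resulting dichotomy for o-minimal structures.

### 1.1 Notation

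Throughout, $\mathbb X$ is a real Hilbert space, $I$ is its identity, $B(x,r)$ is a closed ball, and $a^+=\max\{a,0\}$. The set $K\subseteq\mathbb X$ is nonempty and convex, and $S(f,K)$ is the solution set of $\mathrm{EP}(f,K)$. When two points $x,y$ are given, $z_t$ stands for $x+t(y-x)$.

An *operator* is a map $T:K\rightrightarrows\mathbb X$ with nonempty, convex, weakly compact values. Its variational inequality is $\mathrm{EP}(f_T,K)$, where

$$f_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle .$$

Properties of $f_T$ are also attributed to $T$. We measure the size of the values by

$$|T(x)|=\sup\{\langle x^*,h\rangle:\ x^*\in T(x),\ h\in\operatorname{span}(K-K),\ \|h\|\le1\}.$$

## 2 Preliminaries: sign conditions and tameness

### 2.1 Relaxed monotonicity and the upper sign property

Let $\mu\geq0$. A bifunction $f$ is *relaxed $\mu$-quasimonotone* if, for all $x,y\in K$,

$$f(x,y)>0\ \Rightarrow\ f(y,x)\le\mu\|x-y\|^2 .$$

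It is *relaxed $\mu$-pseudomonotone* if the same conclusion follows from $f(x,y)\ge0$. If $T+\mu I$ is monotone, then $f_T(x,y)+f_T(y,x)\le\mu\|x-y\|^2$, so $T$ has both properties.

**Definition 1** ([7]) Let $\nu\ge0$. The bifunction $f$ has the *$\nu$-upper sign property* at $x\in K$ if, for all $y\in K$ in some neighbourhood of $x$,

$$f(z_t,x)\le\nu\|z_t-x\|^2\quad\forall t\in(0,1)\quad\Rightarrow\quad f(x,y)\ge0 .$$

When no point is mentioned, the property is required at every point of $K$. We use the coercivity condition of [4], which is automatic for bounded $K$:

(C) there is $R_0>0$ such that every $x\in K$ with $\|x\|>R_0$ admits $y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$.

The following special case of [7, Theorem 5] is our point of reference.

**Theorem 1** ([7]) *Let $K\subseteq\mathbb R^n$ be closed, and let $f$ be relaxed $\mu$-quasimonotone, and convex and continuous in its second variable. If $f$ has the $\mu$-upper sign property and satisfies* (C), *then $S(f,K)\neq\emptyset$.*

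For operators it is convenient to restate Definition 1 in terms of the sets

$$\Sigma_\nu(x,y)=\{t\in(0,1):\ f_T(z_t,x)>\nu\|z_t-x\|^2\}.$$

**Lemma 1** *An operator $T$ has the $\nu$-upper sign property at $x$ if and only if $\Sigma_\nu(x,y)$ contains arbitrarily small numbers whenever $y\in K$ and $f_T(x,y)<0$. If $T$ is single-valued and continuous at $x$, this holds for every $\nu$.*

*Proof* The condition is clearly sufficient. For necessity, note that $f_T(x,z_s)=sf_T(x,y)<0$, and apply Definition 1 to $z_s$ for small $s>0$. In the continuous case, $f_T(z_t,x)/t\to-f_T(x,y)>0$ as $t\downarrow0$. □

### 2.2 Tame operators

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. We refer to [9] for the basic theory.

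The structure is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is $O(t^N)$ at $+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets are two examples. The structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal [13] and is not polynomially bounded. We need Miller's dichotomy.

**Theorem 2** ([12]) *If an o-minimal structure on the real field is not polynomially bounded, then the exponential function is definable in it. If it is polynomially bounded, then every definable function $(0,1)\to\mathbb R$ either vanishes near $0$ or is asymptotic to $ct^a$ as $t\downarrow0$, for some $c\ne0$ and $a\in\mathbb R$.*

Our existence theorem uses only two consequences of definability, both concerning single segments.

**Definition 2** An operator $T$ is *radially tame* at $x\in K$ if the following hold for every $y\in K$ with $f_T(x,y)<0$.

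(R1) For each $\nu>0$, some interval $(0,\delta)$ is contained in $\Sigma_\nu(x,y)$ or is disjoint from it.

(R2) If $|T(z_t)|=O(t^\theta)$ as $t\downarrow0$ for every $\theta<1$, then $|T(z_t)|=O(t)$.

**Lemma 2** *Let $K\subseteq\mathbb R^n$. If the restriction of $T$ to each segment of $K$ is definable in a polynomially bounded o-minimal structure, then $T$ is radially tame at every point.*

*Proof* The set $\Sigma_\nu(x,y)$ is definable, which gives (R1). The function $t\mapsto|T(z_t)|$ is definable, so it vanishes near $0$ or is asymptotic to some $ct^a$. In the second case the premise of (R2) forces $a\ge1$. □

## 3 Lower bounds for the constant

### 3.1 Arbitrary operators

**Theorem 3** *Let $\mu>0$, and let $K$ be a convex subset of a Hilbert space $\mathbb X$ which is not contained in a line. There is a single-valued map $T:\mathbb X\to\mathbb X$, continuous except at one point, such that*

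(a) *$T+\mu I$ is monotone;*

(b) *$T$ has the $\nu$-upper sign property on $K$ for every $\nu\in[0,\mu)$;*

(c) *$f_T$ satisfies* (C) *and $S(f_T,K)=\emptyset$.*

*If $\mathbb X=\mathbb R^n$, then $T$ can be taken definable in $\mathbb R_{\exp}$.*

We begin with a normalization. If $T$ works for the set $(K-x_0)/\rho$ and the constant $1$, then $x\mapsto\mu\rho\,T((x-x_0)/\rho)$ works for $K$ and $\mu$. Condition (C) is preserved because we shall verify it with a fixed point $y$. Since $K$ contains a triangle, we may therefore assume that $\mu=1$ and

$$E\cap B(0,2)\subseteq K, \tag{1}$$

where $E$ is a plane with orthonormal basis $e_1,e_2$. For $x\in\mathbb X$ we write

$$r=\|x\|,\qquad \xi=\langle x,e_1\rangle,\qquad Jx=\langle x,e_1\rangle e_2-\langle x,e_2\rangle e_1 .$$

Thus $J$ rotates $E$ by a right angle and vanishes on $E^\perp$.

**Lemma 3** *Assume* (1). *Let $T$ be single-valued and let $x\in S(f_T,K)$ with $\|x\|\le1$. Write $x=z+w$ with $z\in E$ and $w\perp E$. If $T(x)=v+\lambda w$ with $v\in E$ and $\lambda\in\mathbb R$, then $\|v\|+\lambda\|w\|^2\le0$.*

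*Proof* For every $h\in E$ with $\|h\|\le1$, the point $z-h$ belongs to $K$. Hence $0\le f_T(x,z-h)=-\langle v,h\rangle-\lambda\|w\|^2$. □

The operator will be built from a rotation field and two convex functions. For $r>0$ set

$$b(r)=\sqrt{\log(1+1/r)},\qquad g(r)=r\,b(r),$$

and let $g(0)=0$. The function $g$ is the geometric mean of the increasing concave functions $r$ and $r\log(1+1/r)$, so it is increasing and concave. Its derivative is positive, nonincreasing and analytic on $(0,\infty)$. Moreover $g'(0^+)=+\infty$ and $g(r)\le\sqrt r$. Define $A(0)=0$ and

$$A(x)=b(r)Jx+\frac{x}{b(r)}\quad(x\ne0),$$

$$\Psi(x)=\int_0^\infty\big(r-\sigma+g'(\sigma)\xi\big)^+d\sigma,\qquad \Phi(x)=\int_0^1(\xi+\sigma r^2)^+d\sigma .$$

The field $A$ is a variant of the logarithmic rotation commonly used to show that Korn's inequality fails in $L^\infty$. We also put

$$U(x)=\{\sigma>0:\ r-\sigma+g'(\sigma)\xi>0\},\qquad \Omega=\{x:\ \xi+r^2\le0\}.$$

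**Lemma 4** *The map $A$ is continuous and monotone. The functions $\Psi$ and $\Phi$ are convex, nonnegative, zero at the origin, and of class $C^1$ away from it. For $x\neq0$,*

$$\nabla\Psi(x)=\Big(\int_{U(x)}d\sigma\Big)\frac xr+\Big(\int_{U(x)}g'(\sigma)\,d\sigma\Big)e_1 . \tag{2}$$

*Furthermore, $e_1\in\partial\Phi(0)$ and $\nabla\Phi=0$ on $\Omega\setminus\{0\}$.*

*Proof* The continuity of $A$ at $0$ follows from $g(0^+)=0$ and $b(0^+)=+\infty$. We have $b'<0$ and $r|b'|=1/(2(1+r)b)$. Hence, for $x\ne0$,

$$\langle A'(x)h,h\rangle=\frac{b'}{r}\langle x,h\rangle\langle Jx,h\rangle+\frac{\|h\|^2}{b}-\frac{b'}{rb^2}\langle x,h\rangle^2\ge\Big(\frac1b-r|b'|\Big)\|h\|^2\ge0 .$$

So $A$ is monotone along every line, by continuity also along those through the origin.

The integrands defining $\Psi$ and $\Phi$ are convex and nonnegative in $x$, and they vanish at $x=0$. For bounded $(r,\xi)$, the first integrand is supported in a fixed bounded interval, on which $g'$ is integrable. The function $\sigma\mapsto r-\sigma+g'(\sigma)\xi$ is analytic and tends to $-\infty$, so its zeros form a null set. By dominated convergence, $\Psi$ is a $C^1$ function of $(r,\xi)$ and (2) holds. The same argument applies to $\Phi$ when $r>0$.

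Finally, $\Phi(x)\ge\xi$ gives $e_1\in\partial\Phi(0)$, and $\Phi$ attains its minimum $0$ at every point of $\Omega$. □

*Proof of Theorem 3* Define

$$T(x)=-x+5A(x)+4\nabla\Psi(x)+\nabla\Phi(x)\quad(x\ne0),\qquad T(0)=e_1 . \tag{3}$$

By Lemma 4, $T$ is continuous away from $0$, and $T+I$ is a selection of the monotone map $5A+4\partial\Psi+\partial\Phi$. This proves (a).

By Lemma 1, it is enough to check (b) at the origin. Let $d$ be a unit vector with $\delta:=-\langle d,e_1\rangle>0$, and let $x=rd$ with $r>0$ so small that $r<\delta$ and $\delta g'(r)\ge1$. Then $x\in\Omega$. Also $U(x)=\emptyset$, because $r-\sigma-g'(\sigma)\delta r$ is negative both for $\sigma<r$ and for $\sigma\ge r$. Both gradients in (3) therefore vanish, and

$$T(x)=\Big(\frac5{b(r)}-1\Big)x+5b(r)Jx,\qquad f_T(x,0)=\Big(1-\frac5{b(r)}\Big)r^2 . \tag{4}$$

Since $b(0^+)=+\infty$, (b) follows.

We turn to (c). For $x\neq0$, convexity gives $\langle\nabla\Psi(x),x\rangle\ge\Psi(x)$ and $\langle\nabla\Phi(x),x\rangle\ge0$. Thus

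$$\langle T(x),x\rangle\ge\Big(\frac5{b(r)}-1\Big)r^2+4\Psi(x). \tag{5}$$

The right-hand side is positive when $b(r)<5$, so (C) holds with $y=0$.

The origin is not a solution, since $f_T(0,-e_1)=-1$. Suppose that $x\ne0$ is a solution. Then $\langle T(x),x\rangle\le0$, and (5) gives $b:=b(r)\ge5$. In particular $r<1/16$ and $g(r)<1/4$. If $\xi\ge-r^2$, then

$$\Psi(x)\ge\int_0^r\big(r-\sigma+g'(\sigma)\xi\big)d\sigma=\frac{r^2}2+g(r)\xi>\frac{r^2}4,$$

and (5) gives $\langle T(x),x\rangle>0$, a contradiction.

Hence $\xi<-r^2$. It follows that $\nabla\Phi(x)=0$ and $U(x)\subseteq(0,r)$. By (2),

$$T(x)=\lambda x+5bJx+\gamma e_1,\qquad\text{where }\lambda\ge-1\text{ and } 0\le\gamma\le4rb .$$

Write $x=z+w$ as in Lemma 3, and put $v=(\lambda I+5bJ)z+\gamma e_1$. That lemma gives

$$\|v\|+\lambda\|w\|^2\le0. \tag{6}$$

If $\lambda>0$, then $v=0$ and $x=z$. This is impossible, because then

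$$\langle v,Jx\rangle\ge5br^2-\gamma r\ge br^2>0 .$$

If $\lambda\le0$, then (6) gives $\|v\|\le r^2$. Put $u=(\lambda I+5bJ)e_1$. On $E$, the map $\lambda I+5bJ$ is a similarity of ratio $\|u\|\ge25$. Therefore

$$\langle v,u\rangle=\|u\|^2\xi+\gamma\lambda\le-\|u\|^2r^2,$$

so $\|v\|\ge25r^2$, again a contradiction. This proves (c).

Finally, let $\mathbb X=\mathbb R^n$. The functions $b,g,g'$ are definable in $\mathbb R_{\exp}$. By cell decomposition [9], $U(x)$ is a union of a uniformly bounded number of intervals whose endpoints are definable functions of $x$. The integrals in (2) are the sums of the increments of $\sigma$ and of $g(\sigma)$ over these intervals, so they are definable. The function $\Phi$ is semialgebraic: it equals $0$ on $\Omega$, $(\xi+r^2)^2/(2r^2)$ where $-r^2<\xi<0$, and $\xi+r^2/2$ where $\xi\ge0$. Thus $T$ is definable in $\mathbb R_{\exp}$. □

### 3.2 Semialgebraic data

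Without the logarithm we can still rule out $\nu=0$, that is, upper sign continuity.

**Proposition 1** *Let $\mu>0$, and let $K\subseteq\mathbb R^n$ be a convex set which is not contained in a line. There is a semialgebraic map $T:\mathbb R^n\to\mathbb R^n$, continuous except at one point, which has the $0$-upper sign property on $K$ and satisfies* (a) *and* (c) *of Theorem 3.*

*Proof* We normalize as before and put

$$T(x)=re_1+rx+2Jx+\nabla\Phi(x)\quad(x\ne0),\qquad T(0)=e_1 .$$

The map $x\mapsto re_1$ is $1$-Lipschitz, and $rx$ is the gradient of the convex function $r^3/3$. Hence $T+I$ is monotone. For $x\ne0$,

$$\langle T(x),x\rangle=r(\xi+r^2)+\langle\nabla\Phi(x),x\rangle .$$

This is negative in the interior of $\Omega$, which contains an initial piece of every open ray from $0$ on which $\xi<0$. Lemma 1 gives the $0$-upper sign property.

The same expression is positive outside $\Omega$, and $\Omega\subseteq B(0,1)$. So (C) holds, and any solution $x$ lies in $\Omega$. As before, $x\neq0$. Lemma 3 with $\lambda=r$ now gives $x\in E$ and $T(x)=0$. But then $\langle T(x),Jx\rangle\ge2r^2-r^2>0$, a contradiction. □

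For bifunctions which are convex, rather than sublinear, in $y-x$, semialgebraic data already give the full lower bound.

**Proposition 2** *Let $0\le\nu<\mu$, and let $K$ be the closed unit disc of $\mathbb R^2$. There is a semialgebraic relaxed $\mu$-pseudomonotone bifunction $f$, convex and continuous in its second variable, which has the $\nu$-upper sign property and satisfies $S(f,K)=\emptyset$.*

*Proof* We may assume $\mu=1$. Choose $\eta\in(0,1)$ with $(1-\eta)^3>\nu$, and let $\varepsilon=\eta^2/6$. Set $G(0)=e_1$ and $a(0)=0$. For $x\ne0$ set

$$G(x)=re_1+2Jx,\qquad a(x)=\min\{1,(-\xi)^+/r^2\}.$$

For $x,y\neq0$ we have $\|G(x)\|\le3\|x\|$ and $\langle G(x)-G(y),x-y\rangle\ge-\|x-y\|^2$. Define

$$f(x,y)=\varepsilon\langle G(x),y-x\rangle+(1-\eta)\,a(x)\Big(\big(\|y-x\|-\eta\|x\|\big)^+\Big)^2 .$$

This bifunction is semialgebraic, vanishes on the diagonal, and is convex and continuous in $y$.

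To prove relaxed pseudomonotonicity, suppose that $f(y,x)>\|x-y\|^2$. Then

$$\varepsilon\langle G(y),x-y\rangle>\eta\|x-y\|^2 . \tag{7}$$

If $y=0$, this gives $\xi>0$, so $f(x,0)=-\varepsilon r\xi<0$. If $y\ne0$, it gives $\|x-y\|<\eta\|y\|/2$. Hence $\|x\|>\|y\|/2$ and $\|x-y\|<\eta\|x\|$. Using (7) again,

$$f(x,y)=\varepsilon\langle G(x),y-x\rangle\le\varepsilon\|x-y\|^2-\varepsilon\langle G(y),x-y\rangle<0 .$$

To prove the $\nu$-upper sign property, suppose that $f(x,y)<0$. Then $\langle G(x),y-x\rangle<0$. If $x\ne0$, the continuity of $G$ at $x$ gives $\liminf_{t\downarrow0}f(z_t,x)/t>0$. If $x=0$, then $a(z_t)=1$ and $f(z_t,0)\ge(1-\eta)^3\|z_t\|^2$ for small $t$. In both cases the premise of Definition 1 fails.

Finally, $f(x,y)=\varepsilon\langle G(x),y-x\rangle$ for $y$ near $x$. So at a solution $x$, the vector $-G(x)$ lies in the normal cone of the disc. This forces $x\ne0$ and $G(x)\in\mathbb Rx$, contrary to $\langle G(x),Jx\rangle\ge r^2$. □

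## 4 Existence results

We now show that the logarithm in Theorem 3 cannot be replaced by an algebraic function.

**Theorem 4** *Let $\mu>0$, let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $T$ be a relaxed $\mu$-quasimonotone operator with nonempty compact convex values which satisfies* (C). *Suppose that at each $x\in K$ one of the following holds:*

(i) *$T$ has the $\mu$-upper sign property at $x$;*

(ii) *$T$ is radially tame at $x$ and has the $\nu$-upper sign property at $x$ for some $\nu>0$, which may depend on $x$.*

*Then $S(f_T,K)\ne\emptyset$.*

Write $f=f_T$. Passing to the affine hull of $K$ and projecting the values of $T$ onto $\operatorname{span}(K-K)$ changes neither $f$ nor $|T|$. As the case of a singleton is trivial, we assume that $K$ has nonempty interior. Then $|T(x)|$ is the largest norm of an element of $T(x)$.

The next two lemmas describe $T$ near a relaxed Minty solution which is not a solution. We place this point at the origin and assume

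(H) $0\in K\setminus S(f,K)$, condition (ii) holds at $0$, and $f(y,0)\le\mu\|y\|^2$ for all $y\in K$.

Let $p(h)=\max_{v\in T(0)}\langle v,h\rangle$. This function is sublinear and agrees with $f(0,\cdot)$ on $K$. Put

$$\Gamma=\bigcup_{t>0}t\operatorname{int}K,\qquad D=\{d\in \Gamma:\ p(d)<0\}.$$

Both sets are open convex cones, and $D\neq\emptyset$ because $0$ is not a solution. By Lemma 1 and (R1), every $d\in D$ satisfies

$$td\in K\quad\text{and}\quad f(td,0)>\nu\|td\|^2\qquad\text{for all small }t>0. \tag{8}$$

For $y,w\in K$ we have $f(w,y)\ge f(w,0)-|T(w)|\,\|y\|$. Relaxed quasimonotonicity therefore gives

$$f(w,0)>\nu\|w\|^2\ge|T(w)|\,\|y\|\quad\Rightarrow\quad f(y,w)\le\mu\|y-w\|^2 . \tag{9}$$

**Lemma 5** *Under* (H), *$|T(td)|=O(t)$ as $t\downarrow0$ for every $d\in D$.*

*Proof* Given $d\in D$, choose $d_0,\dots,d_n\in D$ and $\kappa>0$ with $B(d,\kappa)\subseteq\operatorname{conv}\{d_0,\dots,d_n\}$. Choose $\delta>0$ such that (8) holds for $d$ and all $d_i$ when $t\le\delta$. Set

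$$N(t)=\max_i|T(td_i)|,\qquad c=\nu\min_i\|d_i\|^2/\|d\| .$$

We claim that, for some constant $M$,

$$0<s\le t\le\delta\ \text{ and }\ sN(t)\le ct^2\quad\Rightarrow\quad|T(sd)|\le Mt . \tag{10}$$

Under this premise, (9) gives $f(sd,td_i)\le M_1t^2$ for all $i$, where $M_1=\mu\max_i(\|d\|+\|d_i\|)^2$. Let $y^*\in T(sd)$. Taking convex combinations, we get $\langle y^*,td'-sd\rangle\le M_1t^2$ for every $d'\in B(d,\kappa)$. This means that

$$t\kappa\|y^*\|+(t-s)\langle y^*,d\rangle\le M_1t^2 .$$

By (H), $\langle y^*,d\rangle\ge-\mu s\|d\|^2$. So (10) holds with $M=(M_1+\mu\|d\|^2)/\kappa$.

We next show, by induction on $k\ge0$, that

$$|T(sd)|=O\big(s^{k/(k+1)}\big)\quad\text{as } s\downarrow 0,\quad\text{for every }d\in D .$$

For $k=0$, apply (10) with $t=\delta$ and $s$ small. Let $k\ge1$. The induction hypothesis, applied to $d_0,\dots,d_n$, gives $N_0>0$ with $N(t)\le N_0t^{(k-1)/k}$ for small $t$. Take $t=(N_0s/c)^{k/(k+1)}$. For small $s$ we have $s\le t\le\delta$ and

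$$sN(t)\le c\,t^{(k+1)/k}\,t^{(k-1)/k}=ct^2 .$$

So (10) completes the induction. The lemma now follows from (R2). □

The next lemma shows that the origin is isolated among the relaxed Minty solutions. It also shows that each nearby point can be excluded by a test point at which $f(0,\cdot)$ is smaller.

**Lemma 6** *Under* (H), *there is $\rho>0$ such that every $z\in K$ with $0<\|z\|\le\rho$ admits $y\in K$ with*

$$f(y,z)>\mu\|y-z\|^2\qquad\text{and}\qquad f(0,y)<f(0,z). \tag{11}$$

*Proof* Fix $e\in D$ and $d_0,\dots,d_n\in D$ such that $e$ is interior to $Q=\operatorname{conv}\{d_0,\dots,d_n\}$. We first show that there is $\Lambda>0$ such that, for all $y\in K\setminus\{0\}$ of sufficiently small norm,

$$y^*\in T(y),\ \ \langle y^*,y\rangle\le0,\ \ q\in Q\quad\Rightarrow\quad\langle y^*,q\rangle\le\Lambda\|y\| . \tag{12}$$

By Lemma 5, there is $M>0$ with $|T(td_i)|\le Mt$ for all $i$ and all small $t$. Choose $R>0$ with $\nu R\|d_i\|^2\ge M$ for all $i$. When $\|y\|$ is small, (9) applies to $w=R\|y\|d_i$ and gives

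$$R\|y\|\langle y^*,d_i\rangle\le\langle y^*,w-y\rangle\le\mu(1+R\|d_i\|)^2\|y\|^2 .$$

This proves (12) at the vertices of $Q$, and hence on $Q$.

Suppose now that the lemma fails. Then there are points $z_k=r_ku_k\in K$, with $r_k\downarrow0$ and unit vectors $u_k\to u$, for which no $y$ satisfies (11). If $p(u)>0$, then $f(0,z_k)=r_kp(u_k)>\mu r_k^2$ for large $k$, and $y=0$ satisfies (11). Hence $p(u)\le0$.

Put $\alpha=\nu/\mu$ and $d=u+\varepsilon e$, where $\varepsilon>0$. Since $u$ lies in the closure of $\Gamma$ and $e\in\Gamma$, we have $d\in\Gamma$. Moreover

$$p(d)\le p(u)+\varepsilon p(e)<p(u)\le0, \tag{13}$$

so $d\in D$. Fix $\varepsilon$ so small that

$$(1+\alpha)\big(\alpha\nu\|d\|^2-\varepsilon\Lambda\|d\|\big)>\mu\|\alpha d+\varepsilon e\|^2 . \tag{14}$$

This is possible because, as $\varepsilon\downarrow0$, the two sides tend to $(1+\alpha)\alpha\nu$ and $\mu\alpha^2=\alpha\nu$.

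Let $y_k=(1+\alpha)r_kd$. For large $k$, (8) shows that $y_k\in K$ and provides $y_k^*\in T(y_k)$ with $\langle y_k^*,-y_k\rangle>\nu\|y_k\|^2$. Also, for large $k$,

$$z_k-y_k=-r_k(\alpha d+\varepsilon q_k),\qquad\text{where } q_k=e+\frac{u-u_k}{\varepsilon}\in Q .$$

From (12) we obtain

$$f(y_k,z_k)\ge\langle y_k^*,z_k-y_k\rangle\ge r_k^2(1+\alpha)\big(\alpha\nu\|d\|^2-\varepsilon\Lambda\|d\|\big).$$

Since $\|z_k-y_k\|/r_k\to\|\alpha d+\varepsilon e\|$, inequality (14) gives $f(y_k,z_k)>\mu\|y_k-z_k\|^2$ for large $k$. By (13), we also have for large $k$

$$p(y_k)=(1+\alpha)r_kp(d)\le r_kp(d)<r_kp(u_k)=p(z_k).$$

Thus $y_k$ satisfies (11) for $z_k$, a contradiction. □

We use the KKM theorem in the following form [10]. If $K$ is compact, and the closed sets $F(y)\subseteq K$, $y\in K$, satisfy $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_iF(y_i)$ for all $y_1,\dots,y_m\in K$, then they have a common point.

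The first step below is the argument of Aussel and Hadjisavvas [2], in the relaxed form of [7, Theorem 3]. Patching correspondences with open lower sections is a standard device in the theory of maximal elements, see [6]. Lemma 6 is what makes it applicable here.

*Proof of Theorem 4* Assume first that $K$ is compact, and suppose that $S(f,K)=\emptyset$. For $z\in K$ let

$$L(z)=\{y\in K:\ f(y,z)>\mu\|y-z\|^2\}.$$

For fixed $y$, the condition $y\in L(z)$ is open in $z$.

We have $z\notin\operatorname{conv}L(z)$ for every $z$. Otherwise $z$ is a convex combination of points $y_1,\dots,y_m\in L(z)$, and these belong to $L(z')$ for all $z'\in K$ near $z$. Relaxed quasimonotonicity gives $f(z',y_i)\le0$ for all $i$, hence $f(z',z)\le0$. Both (i) and (ii) imply the $0$-upper sign property at $z$, so $z$ is a solution by Lemma 1, a contradiction.

Consider the compact set $Z=\{z\in K: L(z)=\emptyset\}$. By Lemma 1, a point of $Z$ satisfying (i) would be a solution. So, after a translation, (H) holds at each point of $Z$. By Lemma 6 these points are isolated in $Z$. Thus $Z=\{x_1,\dots,x_l\}$ is finite, possibly empty.

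Choose $\rho>0$ such that the balls $B(x_j,\rho)$ are pairwise disjoint and Lemma 6 holds at every $x_j$ with this radius. The sets

$$H_j(z)=\{y\in K:\ f(x_j,y)<f(x_j,z)\}$$

are convex and do not contain $z$, and the condition $y\in H_j(z)$ is open in $z$. Define

$$P(z)=\begin{cases}H_j(z),&\text{if }\|z-x_j\|<\rho,\\ H_j(z)\cap L(z),&\text{if }\|z-x_j\|=\rho,\\ L(z),&\text{if }\|z-x_j\|>\rho\text{ for all }j.\end{cases}$$

Then $z\notin\operatorname{conv}P(z)$ for every $z$. Each $P(z)$ is nonempty: at $x_j$ because $x_j$ is not a solution, elsewhere in the balls by Lemma 6, and outside the balls because $z\notin Z$. The condition $y\in P(z)$ is open in $z$, since on the sphere $\|z-x_j\|=\rho$ both defining conditions hold and both persist nearby.

The sets $F(y)=\{z\in K: y\notin P(z)\}$ therefore satisfy the assumptions of the KKM theorem. At a common point $z$ we have $P(z)=\emptyset$, a contradiction.

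In the general case, take $R>\max\{R_0,\operatorname{dist}(0,K)\}$. The restriction of $T$ to $K_R=K\cap B(0,R)$ inherits the assumptions, so there is $x\in S(f,K_R)$. There is also $y_0\in K$ with $\|y_0\|<R$ and $f(x,y_0)\le0$: take $y_0=x$ if $\|x\|<R$, and use (C) otherwise. For any $y\in K$ and small $t>0$, the point $(1-t)y_0+ty$ lies in $K_R$. By convexity,

$$0\le f(x,(1-t)y_0+ty)\le tf(x,y).$$

Hence $x\in S(f,K)$. □

Together with the examples of Sect. 3, this determines the admissible constants in every o-minimal structure.

**Corollary 1** *Fix an o-minimal structure on the real field, a definable compact convex set $K\subseteq\mathbb R^n$ which is not contained in a line, and numbers $\mu>0$ and $\nu\ge0$. The following are equivalent.*

(a) *Every definable relaxed $\mu$-quasimonotone operator $T$ on $K$, with nonempty compact convex values and the $\nu$-upper sign property, satisfies $S(f_T,K)\ne\emptyset$.*

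(b) *Either $\nu\ge\mu$, or $\nu>0$ and the structure is polynomially bounded.*

*Proof* Theorem 4 and Lemma 2 show that (b) implies (a). If $\nu=0$, then (a) fails by Proposition 1. If $\nu<\mu$ and the structure is not polynomially bounded, then it contains $\mathbb R_{\exp}$ by Theorem 2, and (a) fails by Theorem 3. □

The next example shows that Theorem 4 does not follow from Theorem 1 by a better choice of $\mu$.

*Example 1* On the closed unit disc of $\mathbb R^2$, let $T(x)=-x+\nabla\Phi(x)$ for $x\ne0$, and $T(0)=e_1$. This map is semialgebraic and continuous away from $0$, and $T+I$ is monotone. On $\Omega\setminus\{0\}$ we have $T(x)=-x$. So the $\nu$-upper sign property holds at $0$ exactly when $\nu<1$, and Theorem 4 applies.

On the other hand, if $x$ and $x+h$ are interior to $\Omega$, then

$$f_T(x,x+h)=-\langle x,h\rangle,\qquad f_T(x+h,x)=\|h\|^2+\langle x,h\rangle .$$

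Taking $\langle x,h\rangle/\|h\|^2$ negative and close to $0$ shows that $T$ is not relaxed $\mu$-quasimonotone for any $\mu<1$. Hence no value of $\mu$ meets the assumptions of Theorem 1. Moreover, $f_T(y,0)\le\|y\|^2$ for all $y$, although $0$ is not a solution. So the inclusion of the relaxed Minty solutions in the solution set, on which the proofs in [3,7] rest, fails here.

We close by comparing these results with the earlier ones. For variational inequalities in $\mathbb R^n$, Theorem 4 contains [7, Theorem 5], which is the case where (i) holds everywhere. Proposition 1 shows that the theorem of [2] under upper sign continuity does not survive a quadratic relaxation of quasimonotonicity, however small $\mu>0$ is. Condition (R2) cannot be omitted from Theorem 4. Indeed, by (4) the operator (3) satisfies (R1) at the origin, and along descent rays it misses the bound $O(t)$ only by the factor $\sqrt{\log(1/t)}$. The proofs of Lemmas 5 and 6 use finite dimension, and we leave open whether Theorem 4 extends to compact convex sets of infinite dimension.
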